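# AVERAGING A HARD-THRESHOLDED WAVELET ESTIMATOR OVER ITS PRIMARY RESOLUTION LEVEL

Claude

*Autonomous unpublished manuscript*

*Abstract:* The primary resolution level of a wavelet density estimator is a real number that one normally chooses. We ask what happens if a hard-thresholded estimator of order $r$ is instead averaged over one octave of its values. Consider a spike of frequency $\omega=O(n^\epsilon)$, $\epsilon<1$, located away from the origin, whose $r$'th derivative is Hölder continuous and non-zero at its centre. With the usual threshold and a bounded primary level, the average is asymptotically a kernel estimator there, with an explicit kernel, negligible bias and a normal limit. Its mean squared error is smaller, by a factor of order $\log n$, than the known rate without averaging. Over a class of piecewise smooth densities of smoothness $r+\frac12$, containing spikes of every frequency, a larger threshold gives the minimax integrated rate $n^{-(2r+1)/(2r+2)}$ up to a logarithmic factor. For a fixed piecewise polynomial density that factor disappears. Averaging over translations is no substitute. For every nonrandom primary level and constant hard threshold at or above the usual one, its worst-case integrated risk over the same class is at least of order $n^{-2r/(2r+1)}$.

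*Key words and phrases:* Convergence rate, cycle spinning, equivalent kernel, hard thresholding, resolution, spike.

## 1. Introduction

### 1.1. Motivation

Fan, Hall, Martin and Patil (1999), henceforth FHMP, studied wavelet estimators of densities of the form

$$f(x)=f_0(x)+\sum_{j=1}^N\gamma_j\{\omega_j(x-x_j)\},\tag{1.1}$$

where the frequencies $\omega_j$ grow with the sample size $n$. They used a wavelet $\psi$ of order $r$, a primary resolution level $p$, and a threshold of size $(n^{-1}\log n)^{1/2}$. They bounded the mean squared error at $x_j$ by a multiple of

$$(p/n)+\min\{(\omega_j/p)^{2r},\ (\omega_jn^{-1}\log n)^{2r/(2r+1)}\}.\tag{1.2}$$

The least possible order of (1.2) is $(\omega_j/n)^{2r/(2r+1)}$, and it requires a different $p$ for each spike. A level that ignores the spikes incurs a logarithmic penalty.

FHMP proved that the order (1.2) is exact when $p$ is a power of two, $x_j$ is a dyadic rational, and some non-degeneracy conditions hold. One of these is $\sum_\ell\psi(\ell)\ne0$, which stands in contrast to $\int\psi=0$. The bias at $x$ combines values of the periodic function $\sum_\ell\psi(\cdot-\ell)$ at the points $2^kpx$, and the dyadic assumptions freeze all these phases at zero. Yet $p$ is a continuous parameter. What happens if we average over it?

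### 1.2. Two effects of averaging

As $p$ runs through an octave, the phases $2^kpx$ rotate rapidly, provided $x\neq0$. The leading bias therefore cancels. Averaging over translations, or cycle spinning, has the same effect.

The second effect is peculiar to dilations. At a given point, coefficients cross the threshold at a certain resolution. If that resolution belongs to the grid $p,2p,4p,\ldots$, then noise decides which coefficients survive, and each decision moves a coefficient by the full size of the threshold. Translation leaves the grid of resolutions unchanged, so it cannot remove this variance. Under dilation, noise merely displaces the point at which an integral over resolutions is cut off. To first order, that displacement is linear in the noise.

### 1.3. Main results

Assume the regularity conditions of Section 2.2, and use the usual threshold with $p$ bounded. Then the averaged estimator has mean squared error at $x_j$ asymptotic to an explicit multiple of

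$$(\omega_j/n)^{2r/(2r+1)}(\log n)^{-1/(2r+1)},\tag{1.3}$$

and it is asymptotically normal (Theorem 2.2). This is of smaller order than (1.2) for every $p$, and no knowledge of $\omega_j$ is used.

The threshold now acts as the smoothing parameter, and raising it gives polynomial gains. These amount to as much as one derivative at a point (Theorem 2.1), and half a derivative in integrated error over a class containing jumps and spikes (Theorem 2.3). Over that class, cycle spinning with a constant hard threshold cannot improve on the rate $n^{-2r/(2r+1)}$ (Theorem 2.4). For Haar wavelets the two exponents are $3/4$ and $2/3$.

All tuning parameters in this paper are nonrandom, and only hard thresholding is considered.

### 1.4. Background

Hall and Patil (1995, 1996) traced the logarithmic penalty to oversmoothing. Hall and Nason (1997) advocated non-integer resolution levels, and Hall and Penev (2001) treated empirical choice of $p$. Block thresholding removes the penalty from global risk and attains the rate $n^{-2r/(2r+1)}$ (Hall, Kerkyacharian and Picard (1998), Cai (1999)). Our exponent is larger with a wavelet of the same order.

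Our results use slightly more than $r$ derivatives, so they do not conflict with minimax bounds for $r$ derivatives. Wavelets of higher order can also exploit extra smoothness. The question here is what averaging does for a given wavelet.

Cancelling bias by averaging over grids is the principle of Scott's (1985) averaged shifted histogram. Coifman and Donoho (1995) introduced cycle spinning, Chambolle and Lucier (2001) interpreted it as a scale space, and Renaud (2002) studied dependence on the grid origin. Liu and Moulin (2003) bounded the reduction in risk available from averaging over transformations. Bühlmann and Yu (2002) showed how bagging stabilizes hard decisions. Averaging dyadic grids over dilations is a familiar device in harmonic analysis; see Petermichl (2000). We know of no earlier rate or limit law for the average over $p$, and no earlier separation in rate between dilation and translation averaging.

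## 2. Estimators Based on Averaging

### 2.1. Wavelet transforms and their averages

Let $\phi$ and $\psi$ be the orthonormal father and mother wavelets of a multiresolution analysis, with $\int\phi=1$ and supports in $[-A,A]$, $A\ge1$. They are either Hölder continuous or the right-continuous Haar pair. For some $r\geq1$, assume

$$\int v^i\psi(v)\,dv=0\quad(0\le i<r),\qquad \kappa=(r!)^{-1}\int v^r\psi(v)\,dv\ne0 .$$

Let $X_1,\ldots,X_n$ be independent with density $f\le B$. For $u>0$ put $\psi_{u\ell}(x)=u^{1/2}\psi(ux-\ell)$, and define $\phi_{u\ell}$ likewise. Write

$$b_{u\ell}=\int f\psi_{u\ell},\qquad \hat b_{u\ell}=n^{-1}\sum_i\psi_{u\ell}(X_i),\qquad \hat\Pi_u(x)=n^{-1}\sum_i\sum_\ell\phi_{u\ell}(X_i)\phi_{u\ell}(x).$$

With $p_k=2^kp$ and $\eta(y)=yI(|y|\ge\delta)$, the estimator of FHMP is

$$\hat f_p(x)=\hat\Pi_p(x)+\sum_{k=0}^{q-1}\sum_\ell\eta(\hat b_{p_k\ell})\psi_{p_k\ell}(x).\tag{2.1}$$

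Throughout,

$$1\le p\le n(\log n)^{-2},\qquad \delta_n\equiv(6Bn^{-1}\log n)^{1/2}\le\delta\le1,\tag{2.2}$$

and $q\ge 0$ is the least integer with $p_q\ge n(\log n)^{-2}$. We call $\delta_n$ the usual threshold, and put $\lambda=n^{1/2}\delta$ and $m=r+\frac12$.

Let $d\mu(u)=du/(u\log2)$, so that each octave has unit mass. Holding $q$ and $\delta$ fixed, define

$$\bar f(x)=\int_p^{2p}\hat f_u(x)\,d\mu(u)=\int_p^{2p}\hat\Pi_u(x)\,d\mu(u)+\int_p^{p_q}\sum_\ell\eta(\hat b_{u\ell})\psi_{u\ell}(x)\,d\mu(u).\tag{2.3}$$

The cycle-spun estimator $\tilde f$ is the average of $\hat f_p$ over shifts of the grid origin through $[0,1/p]$. Equivalently, every sum over integers $\ell$ in (2.1), including that in $\hat\Pi_p$, becomes an integral over real $\ell$.

The resolution at which coefficients near $x$ cross the threshold is approximately

$$U(x)=\{|\kappa f^{(r)}(x)|/\delta\}^{1/m}.$$

### 2.2. Asymptotic theory at spikes

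Consider (1.1) with $N\geq 0$, and let $x_0$ be a further point, with $\omega_0=1$. We assume the following.

* **(S1)** The functions $f_0,\gamma_j$ are fixed, and the $\gamma_j$ have compact support. The points $x_0,\ldots,x_N$ are fixed, distinct and non-zero. For $j\ge1$, $\omega_j\to\infty$ and $\omega_j=O(n^\epsilon)$, where $\epsilon<1$.
* **(S2)** The derivatives $f_0^{(r)}$ near each $x_j$, and $\gamma_j^{(r)}$ near $0$, exist and are Hölder continuous with exponent $\alpha\in(0,1]$.
* **(S3)** $f_0^{(r)}(x_0)\ne0$ and $f_0(x_0)>0$. For $j\ge1$, $\gamma_j^{(r)}(0)\ne0$ and $f_0(x_j)+\gamma_j(0)>0$.

Then $U_j\equiv U(x_j)\asymp\omega_j(\omega_j\delta^2)^{-1/(2r+1)}$.

**Theorem 2.1.** *Assume* (S1)–(S3), *and fix $0\le j\le N$. There is a constant $C_1$ such that, if either $\alpha\le\frac12$ or $p\ge C_1\omega_j$, then*

$$E\{\bar f(x_j)-f(x_j)\}^2=O\{(p+U_j)/n+(\omega_j/U_j)^{2r+2\alpha}\},$$

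*uniformly in $p$ and $\delta$ satisfying* (2.2) *and $\omega_j\delta^2\le1$.*

To describe the limit, put $\Phi(z)=\int\phi(v)\phi(v+z)\,dv$, $\Psi(z)=\int\psi(v)\psi(v+z)\,dv$ and

$$K(z)=\frac1{\log2}\Big\{\int_1^2\Phi(tz)\,dt+\frac{2}{2r+1}\Psi(z)\Big\}.$$

The term in $\Psi$ comes from the discontinuity of the threshold rule. Note that $\int K=1$.

**Theorem 2.2.** *Assume* (S1)–(S3), *and that*

$$p=o(U_j),\qquad\lambda(\omega_j/U_j)^{\min(\alpha,1/2)}\to0.\tag{2.4}$$

*Let $\hat g=n^{-1}U_j\sum_iK\{U_j(X_i-x_j)\}$. Then*

$$E\{\bar f(x_j)-f(x_j)-(\hat g-E\hat g)\}^2=o(U_j/n).$$

*Consequently $E\{\bar f(x_j)-f(x_j)\}^2\sim n^{-1}U_jf(x_j)\int K^2$. Moreover, $(n/U_j)^{1/2}\{\bar f(x_j)-f(x_j)\}$ is asymptotically normal with mean zero and variance $f(x_j)\int K^2$.*

**Remark 2.1.** *The usual threshold.* If $\delta=\delta_n$ and $p$ is bounded, then (2.4) holds for all $j$ and $U_j/n$ has order (1.3). The order (1.2) is then $\delta_n^2U_j$, which is larger by a factor of order $\log n$.

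**Remark 2.2.** *Larger thresholds.* Put $s=r+\alpha$. In Theorem 2.1, choose $\delta$ so that $U_j\asymp(n\omega_j^{2s})^{1/(2s+1)}$, and take an admissible $p=O(U_j)$. The mean squared error is then $O\{(\omega_j/n)^{2s/(2s+1)}\}$. This choice of $\delta$, unlike that in Remark 2.1, depends on $\omega_j$.

**Remark 2.3.** *Computation.* Replace (2.3) by an average over $M$ independent draws from $\mu$ on $[p,2p]$. The risk becomes $1-M^{-1}$ times that of $\bar f$, plus $M^{-1}$ times the $\mu$-average of the risks of $\hat f_u$. Under the conditions for (1.2) and Remark 2.1, $M\asymp\log n$ wavelet transforms therefore retain the order (1.3).

### 2.3. Mean integrated squared error

Let $\mathcal F=\mathcal F(B)$ consist of the densities $f\le B$, supported in $[-B,B]$, that have the following property. There is a set $\mathcal S\ni0$ of at most $B$ points, off which $f$ is $r$ times differentiable, and

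$$|f^{(r)}(y)-f^{(r)}(x)|\le B|f^{(r)}(x)|\{|y-x|/d(x)\}^{1/2}\quad\text{for }|y-x|\le d(x)/2,$$

where $d(x)>0$ is the distance from $x$ to $\mathcal S$.

Bounded, compactly supported, piecewise rational densities belong to $\mathcal F(B)$ for large $B$. To see this, let $\mathcal S$ contain $0$, the breakpoints, and the real parts of the zeros and poles of the non-zero pieces of $f^{(r)}$. Then

$$|f^{(r+1)}|\le C|f^{(r)}|/d,\tag{2.5}$$

with $C$ depending only on the degrees. In particular, if $f_0$ and the $\gamma_j$ are bounded, compactly supported and piecewise rational, one class $\mathcal F(B)$ contains the densities (1.1) for all $\omega_j\ge1$.

Write $\mathrm{MISE}(\cdot)$ for mean integrated squared error.

**Theorem 2.3.** (i) *Uniformly in $f\in\mathcal F$ and in $p,\delta$ satisfying* (2.2),

$$\mathrm{MISE}(\bar f)=O\{(p/n)+n^{-1}\delta^{-2/(2r+1)}+\delta^2\log n\}.$$

(ii) *If $f$ is fixed, compactly supported and polynomial on each of finitely many pieces, then $\delta^2\log n$ may be replaced by $\delta^2$.*

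(iii) *Suppose in addition that $f$ has a jump at a non-zero point and a piece of degree at least $r$. Then, for any $p\le n^{1/(2r+2)}$,*

$$\inf_{\delta_n\le\delta\le1}\mathrm{MISE}(\bar f)\asymp n^{-(2r+1)/(2r+2)}.$$

**Remark 2.4.** *Optimality.* With $p\le n^{1/(2r+2)}$ and $\delta^2=(n\log n)^{-(2r+1)/(2r+2)}$, part (i) gives

$$\sup_{f\in\mathcal F}\mathrm{MISE}(\bar f)=O\{n^{-(2r+1)/(2r+2)}(\log n)^{1/(2r+2)}\}.$$

For large $B$, no estimator improves on this by more than the logarithmic factor. Indeed, start from a piecewise polynomial density and an interval on which $f>0$ and $f^{(r)}\ne0$. Add smooth zero-integral bumps of width $h=n^{-1/(2r+2)}$ and height $\pm ch^{r+1/2}$. The resulting densities lie in $\mathcal F$, and the classical argument by Assouad's lemma gives the lower bound $cn^{-(2r+1)/(2r+2)}$ (Tsybakov (2009, Chapter 2)).

### 2.4. Lower bounds for translation averaging

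**Theorem 2.4.** (i) *Under the conditions of Theorem* 2.2, *suppose $U_j=p_k$ for some $k=k(n)$. Then $\liminf\mathrm{Var}\{\tilde f(x_j)\}/(\delta^2U_j)>0$.*

(ii) *For each sufficiently large $B$,*

$$\liminf_{n\to\infty}\ n^{2r/(2r+1)}\inf_{p,\delta}\ \sup_{f\in\mathcal F}\mathrm{MISE}(\tilde f)>0,$$

*where the infimum is over* (2.2). *The same holds for $\hat f_p$.*

By part (i), cycle spinning at the usual threshold retains the full penalty of FHMP at certain frequencies, now in the form of variance. Part (ii) is proved by placing one spike, of frequency $\lambda^{1/r}$, on a uniform density.

## 3. Proofs

We take $n$ large and write $C,c$ for positive constants. For random variables, $\|\cdot\|_t$ is the $L^t$ norm and $\|\cdot\|=\|\cdot\|_2$. Put $\xi=\hat b-b$, suppressing subscripts.

We begin with estimates valid for real $\ell$ and $1\le u\le p_q$. Clearly

$$|b|\le E|\hat b|\le Cu^{-1/2}.\tag{3.1}$$

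The summands of $\hat b$ have variance at most $B$ and size $O(u^{1/2})$. Rosenthal's inequality gives $\|\xi\|_{12}\le Cn^{-1/2}$. Since $p_q^{1/2}\delta_n\to0$, Bernstein's inequality gives

$$P(|\xi|\ge3\delta/4)\le 2n^{-27/16+o(1)}\le2n^{-3/2}.$$

By Hölder's inequality, $\|\xi I(|\xi|\ge3\delta/4)\|\le Cn^{-9/8}$. Hence

$$\|\eta(\hat b)\|\le Cn^{-9/8}\ \text{ if }|b|\le\delta/4,\qquad\|\eta(\hat b)-\hat b\|\le Cn^{-9/8}\ \text{ if }|b|\ge2\delta,\tag{3.2}$$

and in all cases

$$\|\eta(\hat b)-b\|\le C\{n^{-1/2}+|b|I(|b|\le2\delta)\}\le C\delta.\tag{3.3}$$

Fix $x$, and put $L_u=\{\ell:|ux-\ell|\le A\}$. For an array $y=(y_{u\ell})$ define $Q_u[y]=\sum_\ell y_{u\ell}\psi_{u\ell}(x)$. Then

$$\|Q_u[y]\|\le Cu^{1/2}\max_{\ell\in L_u}\|y_{u\ell}\|.$$

Thus errors of the size in (3.2) contribute $O(n^{-5/8})$ after integration, or dyadic summation, over $u\le p_q$.

Let $\Pi_u=E\hat\Pi_u(x)$ and $M_u=\int_u^{2u}\{\hat\Pi_t(x)-\Pi_t\}\,d\mu(t)$, so that $\|M_u\|\le C(u/n)^{1/2}$. The two-scale identities $\Pi_{2u}-\Pi_u=Q_u[b]$ and $\hat\Pi_{2u}(x)-\hat\Pi_u(x)=Q_u[\hat b]$ give

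$$M_p+\int_p^tQ_u[\xi]\,d\mu=M_t,\tag{3.4}$$

$$\bar f(x)-f(x)=M_p+\int_p^{p_q}Q_u[\eta(\hat b)-b]\,d\mu+T,\qquad T=\int_{p_q}^{2p_q}\Pi_u\,d\mu-f(x).\tag{3.5}$$

**Lemma 3.1.** *Let $x\ne0$. Let $G(u,v)$ be bounded and integrable, vanish for $|v|>A'$, and have total variation at most $D$ in $u$ for each $v$. Then*

$$\Big|\int\sum_\ell G(u,ux-\ell)\,du-\iint G\Big|\le2A'D/|x|.$$

**Proof.** Substituting $v=ux-\ell$ turns the first integral into $\int|x|^{-1}\sum_\ell G\{(v+\ell)/x,v\}\,dv$. The integrand is a Riemann sum of mesh $1/|x|$, and its error is at most $D/|x|$. ∎

Put $c_0=|\int v^r\psi|/(2\int|v^r\psi|)$. Our local hypothesis is that, for some $0<\rho\le|x|$ and $0<\alpha\le1$,

$$|f^{(r)}(y)-f^{(r)}(x)|\le c_0|f^{(r)}(x)|(|y-x|/\rho)^\alpha\quad\text{for }|y-x|\le\rho.\tag{3.6}$$

Write $a=\kappa f^{(r)}(x)$ and $U=U(x)$. We may assume $a\ge0$, since changing the sign of $\psi$ alters neither the estimators nor $K$. Put $\beta_u=au^{-m}=\delta(U/u)^m$. Taylor expansion about $\ell/u$ gives

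$$|b_{u\ell}-\beta_u|\le\tfrac12\beta_u\{2A/(u\rho)\}^\alpha\qquad(u\ge2A/\rho,\ |ux-\ell|\le A).\tag{3.7}$$

Take $u=2A/\rho$ and use $|b|\le Cu^{-1/2}$, which holds for all $u>0$. This shows that $a\le C\rho^{-r}$.

**Lemma 3.2.** *Assume* (3.6), *and put $V=\max(p,U,1/\rho)$. Then*

$$\|\bar f(x)-f(x)\|\le C\big[\{(p+U)/n\}^{1/2}+aV^{-r}(V\rho)^{-\alpha}+\min\{1,(p_q\rho)^{-r}\}+\Gamma\big],$$

*where*

$$\Gamma=\int_p^{p_q}I(u\le2A/\rho)\,u^{1/2}\max_{\ell\in L_u}\|\eta(\hat b_{u\ell})-b_{u\ell}\|\,d\mu\le C\delta\rho^{-1/2}.$$

**Proof.** In (3.5), $|T|\le C$. If $p_q\ge2A/\rho$, then summing (3.7) over finer levels gives $|T|\le Cap_q^{-r}\le C(p_q\rho)^{-r}$. Resolutions below $u_0=\max(p,2A/\rho)$ contribute at most $C\Gamma$, and (3.3) bounds $\Gamma$.

For $u_0\le u\le p_q$ write

$$\eta(\hat b)-b=\xi I(u\le U)-bI(u>U)+\hat bJ,\qquad J=I(|\hat b|\ge\delta)-I(u\le U).$$

Denote the three contributions to (3.5) by $T_1,T_2,T_3$. Immediately, $\|T_1\|\le C(U/n)^{1/2}$.

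In $T_2$, the integration starts at $V'=\max(u_0,U)\asymp V$. By (3.7), replacing $b$ by $\beta_u$ costs at most $CaV^{-r}(V\rho)^{-\alpha}$. To what remains, apply Lemma 3.1 with

$$G(u,v)=au^{-r-1}I(V'<u\le p_q)\psi(v)/\log2.$$

Here $\iint G=0$, so the remainder is at most $CaV^{-r-1}/|x|$. Since $V|x|\ge V\rho\ge1$,

$$|T_2|\le CaV^{-r}(V\rho)^{-\alpha}.$$

For $T_3$, note that $m\ge3/2$. By (3.7), $b\ge4\delta$ if $u\le U/4$, and $|b|\le\delta/4$ if $u\ge4U$. By (3.2), these ranges contribute $O(n^{-5/8})$.

The remaining range is non-empty only if $V\asymp U$. On it,

$$\|\hat b-\beta_u\|_{12}\le\tau\equiv C\{n^{-1/2}+\delta(U\rho)^{-\alpha}\}\le C\delta.$$

If $J\ne0$, then $|\hat b-\beta_u|\ge|\beta_u-\delta|\ge c\delta|\log(u/U)|$. Hölder's and Markov's inequalities therefore give

$$\|\hat bJ\|\le\|\hat b\|_4P(J\ne0)^{1/4}\le C\delta\min\Big[1,\Big\{\frac{\tau}{\delta|\log(u/U)|}\Big\}^3\Big].\tag{3.8}$$

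Integrating against $u^{1/2}d\mu(u)$ yields at most $CU^{1/2}\tau$. As $\delta U^{1/2}=aU^{-r}$, the lemma follows. ∎

**Proof of Theorem 2.1.** Drop the subscript $j$. Conditions (S1)–(S3) give (3.6) with $\rho=c/\omega$, and $a\asymp\omega^r$. The assumption $\omega\delta^2\le1$ gives $U\ge c\omega$.

The second term in Lemma 3.2 is $O\{(\omega/U)^{r+\alpha}\}$. The third is $O(\omega/p_q)=o\{(\omega/n)^{1/2}\}$. Finally, $\Gamma=0$ if $p\ge2A/\rho$, and always $\Gamma^2\le C\omega\delta^2\asymp(\omega/U)^{2r+1}$. ∎

**Proof of Theorem 2.2.** We may assume $\alpha\le\frac12$. Put $x=x_j$ and $\sigma=(U/n)^{1/2}$, and let $o(\sigma)$ refer to the norm $\|\cdot\|$.

By (2.4), $U\rho\to\infty$, $u_0=o(U)$, $\lambda=o(U)$ and $\tau=O(n^{-1/2})$. Also $U\le C(n\omega^{2r})^{1/(2r+1)}=o(p_q)$. The bounds above show that $\Gamma$, $T$ and $T_2$ are $o(\sigma)$. By (3.4),

$$\bar f(x)-f(x)=M_U+T_3+o(\sigma).\tag{3.9}$$

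Note too that $f(x+z/U)-f(x)\to0$ uniformly for bounded $z$.

We treat $M_U$ first. It is the centred version of $n^{-1}U\sum_i\Lambda_n\{U(X_i-x)\}$, where

$$\Lambda_n(z)=\frac1{\log2}\int_1^2\sum_\ell\phi(tUx-\ell)\,\phi(tUx-\ell+tz)\,dt.$$

The substitution in Lemma 3.1 produces Riemann sums for $t\mapsto\phi(v+tz)$ with mesh $1/(U|x|)$. Hence

$$\Lambda_n(z)\to\Lambda(z)\equiv(\log2)^{-1}\int_1^2\Phi(tz)\,dt.$$

The functions $\Lambda_n$ are uniformly bounded and supported in $[-2A,2A]$, so the convergence holds in $L^2$. Replacing $\Lambda_n$ by $\Lambda$ therefore changes $M_U$ by $o(\sigma)$.

Next we linearize $T_3$. Write $u=Ue^{h/\lambda}$, so that $d\mu=dh/(\lambda\log2)$. For fixed $H$, (3.8) and (3.2) show that $|h|>H$ contributes at most $C\sigma H^{-2}+o(\sigma)$. Define

$$Z(v)=(U/n)^{1/2}\sum_i\big[\psi\{v+U(X_i-x)\}-E\psi\{v+U(X_i-x)\}\big].\tag{3.10}$$

Uniformly for $|h|\le H$ and $\ell\in L_u$,

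$$\big\|n^{1/2}(\hat b_{u\ell}-\delta)-Z(ux-\ell)+mh\big\|\to0.\tag{3.11}$$

Indeed, $n^{1/2}(\beta_u-\delta)\to-mh$, while $n^{1/2}(b-\beta_u)\to0$ by (3.7) and (2.4). With $t=u/U\to1$ and $v=ux-\ell$,

$$\|n^{1/2}\xi-Z(v)\|^2\le B\int\{t^{1/2}\psi(v+tz)-\psi(v+z)\}^2dz\to0.$$

By the Berry–Esseen theorem, $Z(v)$ is asymptotically $N\{0,f(x)\}$, uniformly in $|v|\le A$. Together with (3.11), this shows that, uniformly in the same range,

$$\|\hat bJ-\delta D(h,ux-\ell)\|=o(\delta),\qquad D(h,v)=I\{Z(v)\ge mh\}-I(h\le0).$$

So the range $|h|\le H$ contributes

$$\delta U^{1/2}\int I(|h|\le H)\sum_\ell D(h,ux-\ell)\,\psi(ux-\ell)\,d\mu(u)+o(\sigma).$$

Apply Lemma 3.1 for each realization of the sample. For fixed $v$, the integrand, including the factor $1/u$ from $\mu$, has variation at most $C/U$. The resulting error is $O(\delta U^{-1/2})=O(\sigma\lambda/U)=o(\sigma)$. The double integral contributes

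$$\frac{\sigma}{\log2}\int\psi(v)\int_{-H}^HD(h,v)\,dh\,dv.$$

The inner integral equals $Z(v)/m$ truncated to $[-H,H]$. Since $\|Z(v)\|_4$ is bounded, letting $n\to\infty$ and then $H\to\infty$ gives

$$T_3=\frac\sigma{m\log2}\int\psi(v)Z(v)\,dv+o(\sigma).$$

The main term is the centred version of $(m\log2)^{-1}n^{-1}U\sum_i\Psi\{U(X_i-x)\}$. With (3.9), this proves the first assertion. The others follow from $\mathrm{Var}(\hat g)\sim\sigma^2f(x)\int K^2$ and Lindeberg's theorem, which applies because $U/n\to0$. ∎

**Lemma 3.3.** *If a fixed $f$ has a jump at $s\ne0$, then both $\bar f$ and $\tilde f$ have $\mathrm{MISE}\ge c\min(\delta^2,p^{-1})$.*

**Proof.** For $\chi=\phi$ or $\psi$, for $t\ge1$, and for $y,z$ near $s$,

$$\int_t^{2t}\sum_\ell|\chi(uy-\ell)-\chi(uz-\ell)|\,d\mu(u)\le C(t|y-z|)^\theta\tag{3.12}$$

for some $\theta>0$. This is immediate in the Hölder case. In the Haar case the bounded integrand vanishes unless some $i/(2u)$, with $i$ an integer, lies between $y$ and $z$. There are $O(t)$ relevant integers, and each accounts for $\mu$-measure $O(|y-z|)$.

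Put $W=\max(p,C_2\delta^{-2})$, with $C_2$ so large that (3.1) gives $|b|\le\delta/4$ for $u\ge W$. Use (3.1) and (3.12) below $W$, also for the father wavelet coefficients, and use (3.2) above $W$. We obtain

$$|E\bar f(y)-E\bar f(z)|\le C(W|y-z|)^\theta+O(n^{-5/8}).$$

The same holds for $\tilde f$, since $\int|\chi(v+t)-\chi(v)|\,dv\le C|t|^\theta$.

For $0<t\le c/W$, with $c$ small, the bias must therefore be bounded away from zero at one of the points $s\pm t$. Integrating its square proves the lemma. ∎

**Proof of Theorem 2.3.** For $f\in\mathcal F$, (3.6) holds with $\alpha=\frac12$ and $\rho=c\,d(x)$. In case (ii), it holds with $\alpha=1$, by (2.5). Both $f$ and $\bar f$ vanish outside a fixed bounded interval, over which we integrate the square of the bound in Lemma 3.2.

Since $|a|\le Cd^{-r}$ and $r<m$, we have $\int U\le C\delta^{-1/m}$. The third term contributes $O(1/p_q)$. This is negligible, because $n^{-1}\delta^{-1/m}+\delta^2\ge cn^{-(2r+1)/(2r+2)}$.

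In $\Gamma$, every index that occurs satisfies $|us-\ell|\le A'$, where $s$ is the point of $\mathcal S$ nearest to $x$ and $A'$ is a constant. Define

$$e(u)=\sum_{s\in\mathcal S}\ \sum_{\ell:|us-\ell|\le A'}\|\eta(\hat b_{u\ell})-b_{u\ell}\|^2.$$

By the Cauchy–Schwarz inequality,

$$\Gamma^2\le Cd^{-1/2}\int_p^{p_q}I(u\le C/d)\,u^{1/2}e(u)\,d\mu.$$

Integrating over $x$ gives

$$\int\Gamma^2dx\le C\int_p^{p_q}e(u)\,d\mu.\tag{3.13}$$

*Part* (i). By (3.3), the right side of (3.13) is $O(\delta^2\log n)$. With $\alpha=\frac12$, the second term in Lemma 3.2 is at most $C\min(1,\delta d^{-1/2})$. Its square also integrates to $O(\delta^2\log n)$.

*Part* (ii). With $\alpha=1$, the square of the second term is at most

$$\delta^2\rho^{-1}\min\{(U\rho)^{2m},(U\rho)^{-1}\}.$$

On either side of a point of $\mathcal S$, either $U\equiv0$ or $U\rho\asymp\delta^{-1/m}d^{1+\nu/m}$ for some integer $\nu\ge0$. The integral of the display is therefore $O(\delta^2)$.

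By (3.3), (3.13) and $n^{-1}\log n=O(\delta^2)$, it remains to show that, for each $s\in\mathcal S$,

$$\int_1^\infty\sum_{\ell:|us-\ell|\le A'}b_{u\ell}^2\,I(|b_{u\ell}|\le2\delta)\,d\mu(u)=O(\delta^2).\tag{3.14}$$

Any bounded range $u\le u_1$ contributes $O(\delta^2)$. For $u>u_1$, with $u_1$ large, only the pieces adjacent to $s$ are involved. Thus, with $v=us-\ell$,

$$b_{u\ell}=u^{-1/2}\int f\{s+(y-v)/u\}\psi(y)\,dy=R_v(u^{-1/2}),$$

where $R_v$ is a polynomial of bounded degree and $R_v(0)=0$.

For any such polynomial $R$ and any $t>0$, the set $\{z>0:t<|R(z)|\le2t\}$ consists of boundedly many intervals. Each has a bounded ratio of endpoints. To see this, suppose the endpoints satisfy $z_1<z_2/2$. Then $|R|\le2t$ on $[z_2/2,z_2]$. Equivalence of norms on polynomials gives $|R'|\le Ct/z_2$ on $[0,z_2]$, and hence $t\le|R(z_1)|\le Ctz_1/z_2$.

It follows that

$$\int_{u_1}^\infty\sum_{\ell:|us-\ell|\le A'}I(t<|b_{u\ell}|\le2t)\,d\mu(u)\le C.$$

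This is immediate for $s=0$, and follows from Lemma 3.1 for $s\neq0$. Multiply by $4t^2$ and sum over $t=2^{-i}\delta$, $i\ge0$, to obtain (3.14).

*Part* (iii). The upper bound follows from (ii), with $\delta^2=n^{-(2r+1)/(2r+2)}$.

Suppose that, along a subsequence, some choice of $\delta$ gives $\mathrm{MISE}=o(n^{-(2r+1)/(2r+2)})$. Lemma 3.3 forces $\delta^2=o(n^{-(2r+1)/(2r+2)})$. Take a compact interval avoiding $\mathcal S$ on which $f>0$ and $f^{(r)}\ne0$. There $U/n^{1/(2r+2)}\to\infty$, so $p=o(U)$ and $\lambda^2=o(U)$.

Theorem 2.2, with $N=0$, applies at each point of this interval. Fatou's lemma gives $\mathrm{MISE}\ge cn^{-1}\delta^{-1/m}$, a contradiction. ∎

**Lemma 3.4.** *Let $f$ and $x$ depend on $n$ and satisfy* (3.6). *Suppose that*

$$p=o(U),\qquad U=o(p_q),\qquad\lambda(U\rho)^{-\alpha}\to0,$$

*and that $U=u_*\{1+O(\lambda^{-1})\}$ for some $u_*=p_k$. Suppose also that $f(x+z/U)\to\sigma_0^2>0$ uniformly for bounded $z$. Then $\liminf\mathrm{Var}\{\tilde f(x)\}/(\delta^2U)>0$.*

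**Proof.** Write $\tilde f(x)=\delta u_*^{1/2}Y_1+Y_2$, where

$$Y_1=\int I(\hat b_{u_*,\,u_*x-v}\ge\delta)\,\psi(v)\,dv.$$

We bound the standard deviation of $Y_2$ level by level, using (3.7).

* The father wavelet term contributes $O\{(p/n)^{1/2}\}$.
* Levels $u\le2A/\rho$ contribute $O(\delta\rho^{-1/2})$, by (3.3).
* At other levels $u\le2u_*$ with $u\ne u_*$, we have $\big||b|-\delta\big|\ge\delta/3$. Hence $|\eta(\hat b)-\eta(b)|\le7|\xi|$, and these levels contribute $O\{(U/n)^{1/2}\}$.
* At $u=u_*$, $|\eta(\hat b)-\delta I(\hat b\ge\delta)|\le|\hat b-\delta|$, which has norm $O(n^{-1/2})$. The contribution is again $O\{(U/n)^{1/2}\}$.
* Levels $u\ge4u_*$ have $|b|\le\delta/4$ and contribute $O(n^{-5/8})$.

The total is $o(\delta U^{1/2})$. It therefore suffices to bound $\mathrm{Var}(Y_1)$ from below.

Define $Z$ by (3.10), with $u_*$ in place of $U$, and put $L=\int Z\psi$. The event in $Y_1$ is $\{Z(v)\ge t_n+o(1)\}$, where $t_n=n^{1/2}(\delta-\beta_{u_*})$ is bounded and the $o(1)$ term is nonrandom and uniform in $v$. Pass to a subsequence along which $t_n\to t$.

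The pair $(Z(v),L)$ is asymptotically normal, with bounded fourth moments. For a centred normal pair,

$$E\{I(Z\ge t)L\}=g(t)\,\mathrm{Cov}(Z,L),$$

where $g$ is the density of $Z$, here $N(0,\sigma_0^2)$. Multiplying by $\psi(v)$ and integrating gives

$$\mathrm{Cov}(Y_1,L)\to g(t)\,\sigma_0^2\int\Psi^2,\qquad\mathrm{Var}(L)\to\sigma_0^2\int\Psi^2.$$

By the Cauchy–Schwarz inequality, $\liminf\mathrm{Var}(Y_1)\ge g(t)^2\sigma_0^2\int\Psi^2>0$. ∎

**Proof of Theorem 2.4.** Part (i) is Lemma 3.4, whose other hypotheses were checked in the proof of Theorem 2.2.

For (ii), put $w=n^{1/(2r+1)}$. Suppose that, along a subsequence, some $p$ and $\delta$ give $\sup_{\mathcal F}\mathrm{MISE}(\tilde f)=o(w/n)$.

First let $f$ be the uniform density $f_0$ on $[1,3]$. If $p\ge cw$ along a further subsequence, then all coefficients relevant to $x\in[\frac32,\frac52]$ vanish. By (3.2), $\tilde f(x)$ then differs by $O(n^{-5/8})$ from a kernel estimator with kernel $\Phi$ and bandwidth $1/p$. That estimator has variance of order $p/n$, which is impossible. So $p=o(w)$, and Lemma 3.3 gives $\lambda^2=o(w)$.

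Now take

$$f(x)=f_0(x)+\gamma\{\omega(x-2)\},\qquad\omega=\lambda^{1/r},\qquad\gamma(z)=\tfrac14\,\mathrm{sgn}(\kappa z)\,|z|^{r+1}I(|z|\le1).$$

This density belongs to $\mathcal F$ when $B$ is large. For $x=2+z/\omega$ with $0<z<1$, we have $a=c_1\omega^rz$ with $c_1>0$, and so

$$U(x)=(c_1z)^{1/m}w.$$

As $z$ runs through $[2^{-m-1},\frac12]$, $U$ runs through an octave. Hence $U=p_k$ for some $k$ at some $z_n$ in that interval.

Consider the points $x$ with $|z-z_n|\le1/\lambda$. There (3.6) holds with $\alpha=1$ and $\rho=c/\omega$, and

$$\lambda/(U\rho)=O(\lambda^2/w)\to0.$$

Also $\frac14\le f(x)\le\frac34$. Along any sequence of such points, Lemma 3.4 applies on each subsequence where $f(x)$ converges. Therefore $\mathrm{Var}\{\tilde f(x)\}\ge c\delta^2w$ uniformly over an interval of length $2/(\lambda\omega)$. It follows that

$$\mathrm{MISE}(\tilde f)\ge c\,\frac{\delta^2w}{\lambda\omega}=c\,\lambda^{1-1/r}\,\frac wn\ge c\,\frac wn,$$

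a contradiction.

Finally, by Jensen's inequality, $\mathrm{MISE}(\tilde f)$ at $f$ is at most the largest value of $\mathrm{MISE}(\hat f_p)$ over translates of $f$ by at most $1$. For the densities just used, these translates lie in $\mathcal F$ when $B$ is large. This proves the assertion for $\hat f_p$. ∎
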